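# Variance function aggregation under an unknown non-Gaussian noise: the mean costs only a scale factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of variance function estimators in the model $Y=f^*(X)+\sigma(X)\xi$, when neither $f^*$ nor the law of $\xi$ is known. Residual-based methods pay the fourth power of the error made on $f^*$. We show that, unless the noise is Gaussian, this price is attached to a single number. For every even $q\ge4$, we build an aggregate that recovers $\sigma^2$ up to a multiplicative constant. It has the classical rates of model selection (`MS`) and convex (`C`) aggregation, and the error on $f^*$ enters only through its $q$-th power. The noise needs just four moments. For the constant itself, the fourth power cannot be improved. When $f^*$ is $\alpha$-Hölder, $0<\alpha\le1$, and $\sigma^2$ is $\beta$-Hölder, the minimax rate up to a constant factor is $N^{-2\beta/(2\beta+d)}$, however small $\alpha$ is. For $\sigma^2$ itself it is $N^{-2\beta/(2\beta+d)}+N^{-8\alpha/(4\alpha+d)}$. The rejection region in regression with reject option does not depend on the constant.

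**Keywords:** Conditional variance function, Aggregation, Non-Gaussian noise, Reject option

## 1 Introduction

Several uses of the variance function require it only up to a constant factor. Weighted least squares is one. Another is regression with reject option, where the optimal rule abstains on a prescribed fraction of the features, those with the largest variance [6]. We work with a couple $(X,Y)\in\mathbb R^d\times\mathbb R$ such that
$$Y=f^*(X)+\sigma(X)\xi ,$$
where $\xi$ is independent of $X$, centered, and has variance one.

With the reject option in mind, Zaoui [21] proposed to aggregate twice: first to obtain an estimator $f$ of $f^*$, then to fit the squared residuals. Since
$$\mathbb E[(Y-f(X))^2\mid X]=\sigma^2(X)+(f-f^*)^2(X),$$
the error of the first step distorts the target of the second. The bounds of [21] concern $\sigma^2$ itself, although the application only needs its *shape*, that is, $\sigma^2$ up to a constant factor. We therefore ask: **how much of the effect of the first step falls on the shape?** We show that for every non-Gaussian noise with four moments, this effect can be reduced to any power of the first-step error, without knowing the law of the noise.

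### 1.1 Related work

Three lines of work are relevant.

**Conditional variance estimation:** The effect of the mean was studied in [8, 10, 20]. For random design, $d=1$, an $\alpha$-Hölder mean, a $\beta$-Hölder variance and an unknown noise law with four moments, Shen, Gao, Witten and Han [17] obtained the minimax rate
$$N^{-2\beta/(2\beta+1)}+N^{-8\alpha\beta/(4\alpha\beta+2\alpha+\beta)}.\tag{1}$$
Their lower bounds use Gaussian noise. For a constant variance and $\alpha\le1$, the rate is $N^{-1}+N^{-8\alpha/(4\alpha+d)}$, and it is attained by differences of close pairs [1, 16, 17]. We borrow this device. Smoother means are treated in [1, 7].

**Aggregation methods:** The optimal `MS` and `C` rates for a regression function are due to Tsybakov [18]. The bounds of [21] contain the $L^2$-error of the best mean candidate to the power $1$ or $1/2$, and $\log(M_1)/N$ to the power $1/4$ or $1/8$. Orthogonal statistical learning [9, 13] yields fast rates with the remainder $\|f-f^*\|_4^4$. Our selection rule has the min-max form of $\rho$-estimators [2].

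**Non-Gaussian noise:** In the partially linear model, Mackey, Syrgkanis and Zadik [15] found that second-order orthogonal moments exist exactly when the treatment noise is not Gaussian. Jin, Mackey and Syrgkanis [11] reached arbitrary orders for an unknown noise independent of $X$. They observed that the $k$-th cumulant of the residuals is perturbed only at order $k$ by the first step. This is the closest idea to ours. Their target is a scalar, and they need no unknown scale function to make the noise identically distributed. In our problem that function is the target. Higher-order orthogonality for a known likelihood is developed in [3], and characteristic functions are used in [5] to estimate the level of a noise of known shape.

### 1.2 Main contribution

We prove an oracle inequality for the shape in which $\|f-f^*\|_4^4$ is replaced by $\|f-f^*\|_q^q$, with $q$ as large as desired (Theorem 1). The procedure uses neither the law of the noise nor its distance to the Gaussian law. Recovering the scale adds $\|f-f^*\|_2^4$. The exponent four is necessary for the scale, and the Gaussian law has to be excluded (Theorem 2).

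We then determine the minimax rates over Hölder classes (Theorem 3). Once an arbitrarily small neighborhood of the Gaussian law is removed, the second term of (1) disappears for the shape. For $\sigma^2$ itself, it drops to the rate for a constant variance. To our knowledge these results are new.

### 1.3 Outline

Section 2 describes the estimators, Section 3 states the results, and Section 4 applies them to the reject option. The main proofs are in the Appendix.

**Notations.** We write $\|\cdot\|_q$ for the norm of $L^q(P_X)$, and $\|\cdot\|=\|\cdot\|_2$. The *shape error* of a function $v$ is
$$\mathcal S(v)=\min_{1/2\le c\le2}\|v-c\,\sigma^2\|.$$
The truncation of $x$ to $[-S,S]$ is $[x]_S$. We denote by $P$ the expectation over $(X,Y)$, and by $P_I$ the empirical mean over a block $I$ of observations.

## 2 Aggregation estimators

As in [21], the candidates are built from a first sample, on which we condition. The aggregation uses an independent i.i.d. sample $\mathcal D_N$. We fix $B\ge2$ and an even integer $q=2k\ge4$, with $N\ge 2q$.

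We are given an estimator $f$ of $f^*$ and a set $\mathcal G$ of variance candidates. This set is contained in a union $V_1\cup\dots\cup V_K$ of linear spaces of dimension at most $D$. Let $\mathcal G^+=\{cg:\ g\in\mathcal G,\ 1/2\le c\le2\}$. For measurability, we replace $\mathcal G^+$ by a countable subset that is dense in the supremum norm.

### 2.1 Selection by pairwise comparisons

Let $\Psi(a,y)$ be odd in $a$, and let $S>0$. For $g,g'\in\mathcal G^+$, put
$$T_{g,g'}(X,Y)=\left[\Psi\left(\frac14\log\frac{g'(X)}{g(X)},\ \frac{Y-f(X)}{(g(X)g'(X))^{1/4}}\right)\right]_S .$$
Then $T_{g,g'}=-T_{g',g}$, and a positive value counts as evidence for $g'$ against $g$. On a block $I$, the *selection step* returns a minimizer over $\mathcal G^+$, to within $1/N$, of
$$g\mapsto\sup_{g'\in\mathcal G^+}P_IT_{g,g'}.$$

Each $\Psi$ below comes with a number $\kappa\ge1$. We take $S=S_0\kappa^2$, where $S_0$ depends only on $B$ and is fixed in the proof of Lemma 1. Squared residuals correspond to $\Psi_0(a,y)=a(y^2-1)$, with $\kappa=1$.

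### 2.2 Learning a score from the residuals

Let $\mathcal L$ be the set of $k$-th order differences with nodes in $[-1,1]$:
$$\ell(F)=\sum_{j=0}^k(-1)^{k-j}\binom kjF(t_0+jh),\qquad -1\le t_0\le t_0+kh\le1 .$$
Since $h\le1$, they satisfy
$$|\ell(F)|\le2^k\sup_{[-1,1]}|F|\qquad\text{and}\qquad|\ell(F)|\le\sup_{[-1,1]}|F^{(k)}|.\tag{2}$$
Given $v\in\mathcal G^+$ and a block $I$, the *score step* computes
$$\hat L(t)=P_I\exp\Big(it\,\frac{Y-f(X)}{\sqrt{v(X)}}\Big),\qquad\hat\Theta(t)=\frac{t\hat L'(t)}{\hat L(t)},\qquad\hat\ell\in\operatorname*{argmax}_{\ell\in\mathcal L}|\ell(\hat\Theta)|.$$
The step *fails* if $\min_{[-1,1]}|\hat L|<1/4$ or $\hat\ell(\hat\Theta)=0$. Otherwise we set
$$\phi(y)=\operatorname{Re}\frac{\hat\ell\big(t\mapsto e^{ity}/\hat L(t)\big)}{\hat\ell(\hat\Theta)},\qquad\kappa=1+\frac{2^{k+2}}{|\hat\ell(\hat\Theta)|},\qquad\tau=\frac1{100\kappa}.$$
By (2), the functions $|\phi|$, $|\phi'|$ and $|\phi''|$ are bounded by $\kappa$. With $w(a)=\min\{1,(2-|a|/\tau)_+\}$, the step returns
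$$\Psi(a,y)=a\big\{w(a)\phi(y)+(1-w(a))(y^2-1)\big\}.\tag{3}$$
Two candidates are thus compared through $\phi$ where they are close, and through squared residuals elsewhere.

To see the purpose of $\phi$, suppose that $v$ is proportional to $\sigma^2$. Then $\hat L$ estimates a product of two characteristic functions, one for the noise and one for the first-step error. Division by $\hat L$ cancels the unknown noise. What remains is close to a polynomial, which $\hat\ell$ removes. A change of scale instead produces $t\varphi'(t)/\varphi(t)$, where $\varphi$ is the characteristic function of $\xi$. This is a polynomial only in the Gaussian case.

### 2.3 The aggregates

A good score requires a good shape, and conversely, so we alternate the two steps. Split $\mathcal D_N$ into $q$ blocks of size $\bar N=\lfloor N/q\rfloor$, and use a new block for each step.

1. Obtain $v_0$ by selection with $\Psi_0$.
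2. For $j=1,\dots,k-1$, run the score step with $v_{j-1}$, and obtain $v_j$ by selection with the resulting $\Psi$. If the score step fails, set $v_j=v_{j-1}$.
3. With the last block $I$, define
$$\hat v=v_{k-1},\qquad\hat\sigma^2=\hat s\,\hat v,\qquad\hat s=P_I\frac{(Y-f(X))^2}{\hat v(X)}.$$

Now let $g_1,\dots,g_{M_2}$ be a dictionary of variance estimators. For `MS` aggregation, $\mathcal G$ is the dictionary. For `C` aggregation with $M_2\le\sqrt N$, it is the convex hull. For larger $M_2$, it is the set of averages of $p$ dictionary elements, repetitions allowed, where $p=\lceil\{N/\log(eM_2/\sqrt N)\}^{1/2}\rceil$.

## 3 Main results

### 3.1 Assumptions

**Assumption 1.** The function $f^*$ and all mean candidates take values in $[-B,B]$. The function $\sigma^2$ and all variance candidates take values in $[1/B,B]$.

**Assumption 2.** We have $\mathbb E\xi^4\le B$. The Kolmogorov distance from the law of $\xi$ to $\mathcal N(0,1)$ is at least $\gamma$, for some $\gamma\in(0,1/3]$.

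Every non-Gaussian standardized law with four moments satisfies Assumption 2 for some $B$ and $\gamma$. The law may be discrete, asymmetric or heavy-tailed. The uniform noise in the simulations of [21] is an example. The estimators do not depend on $\gamma$.

### 3.2 Upper bounds for $\hat v$ and $\hat\sigma^2$

**Theorem 1.** *Under Assumptions 1 and 2, for every law of $X$,*
$$\mathbb E\,\mathcal S(\hat v)^2\le C\left\{\inf_{g\in\mathcal G}\|g-\sigma^2\|^2+\frac{D+\log K}N+\|f-f^*\|_q^q\right\},$$
*where $C$ depends only on $B$, $\gamma$ and $q$. The same bound holds for $\mathbb E\|\hat\sigma^2-\sigma^2\|^2$ after adding $C\|f-f^*\|^4$.*

Let us outline the proof. An error $\eta$ in the current shape produces an error of order $\eta$ in the score. The leading part of the resulting bias is the same at every $x$, so it only changes the scale. The rest is of order $\eta\|f-f^*\|$. Each round therefore gains a factor $\|f-f^*\|$, until the other terms dominate.

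The first step can also be an aggregation. For $M\ge2$, let $\psi^{\mathtt{MS}}_N(M)=\log(M)/N$. Let $\psi_N^{\mathtt C}(M)=M/N$ if $M\le\sqrt N$, and $\psi_N^{\mathtt C}(M)=\{\log(eM/\sqrt N)/N\}^{1/2}$ otherwise. Let $\mathcal G_{\mathtt{MS}}$ be the dictionary and $\mathcal G_{\mathtt C}$ its convex hull.

**Corollary 1.** *Let $f_1,\dots,f_{M_1}$ be mean candidates, with $M_1,M_2\ge2$. Select $f$ among them on one half of $\mathcal D_N$ as in Appendix B, and compute $\hat v$ on the other half. Under Assumptions 1 and 2, for $\bullet\in\{\mathtt{MS},\mathtt C\}$,*
$$\mathbb E\,\mathcal S(\hat v)^2\le C\left\{\min_{g\in\mathcal G_\bullet}\|g-\sigma^2\|^2+\psi^\bullet_N(M_2)+\min_s\|f_s-f^*\|_q^q+\frac{\log M_1}N\right\}.$$

Unlike in [21], the constant in front of the approximation error is not one.

### 3.3 Lower bounds

**Theorem 2.** *Let $X$ be uniform on $[0,1]$ and $f=0$. There are absolute constants $c_1,\delta_0>0$ such that the following hold for all $N\ge1$ and $0<\delta\le\delta_0$. In each statement, $\mathcal G$ is a suitable set of two functions, and the supremum is over $\sigma^2\in\mathcal G$ and $\|f^*\|_\infty\le\delta$.*

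*(a) If the supremum also runs over the noise laws of Assumption 2, every estimator satisfies*
$$\sup\mathbb E\|\tilde\sigma^2-\sigma^2\|^2\ge c_1\delta^4.$$

*(b) If $\xi\sim\mathcal N(0,1)$, every estimator satisfies*
$$\sup\mathbb E\,\mathcal S(\tilde v)^2\ge c_1\delta^4/\log^2(8N).$$

Take $N=\lceil\delta^{-5}\rceil$ and let $\delta\to0$. For $q>4$, it follows that the first bound of Theorem 1 can hold neither for $\sigma^2$ itself nor for the shape under Gaussian noise.

### 3.4 Minimax rates over Hölder classes

Let $0<\alpha\le1$ and $\beta>0$. Let $\mathcal P$ be the set of models satisfying Assumptions 1 and 2 in which $X$ has a density bounded above by $B$ on $[0,1]^d$, and $f^*$ and $\sigma^2$ lie in the Hölder balls of radius $B$ and smoothness $\alpha$ and $\beta$.

**Theorem 3.** *Up to constants depending on $\alpha,\beta,d,B,\gamma$,*
$$\inf_{\tilde v}\sup_{\mathcal P}\mathbb E\,\mathcal S(\tilde v)^2\asymp N^{-\frac{2\beta}{2\beta+d}},\qquad\inf_{\tilde\sigma^2}\sup_{\mathcal P}\mathbb E\|\tilde\sigma^2-\sigma^2\|^2\asymp N^{-\frac{2\beta}{2\beta+d}}+N^{-\frac{8\alpha}{4\alpha+d}}.$$

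The mean affects the second rate exactly when $\alpha<\beta d/(4\beta+4d)$. For $d=1$, this rate is polynomially faster than (1) throughout the range $\alpha<\beta/(4\beta+2)$ in which the mean affects (1). For example, with $\beta=1$ and $\alpha=1/8$, the rate $N^{-4/7}$ becomes $N^{-2/3}$.

## 4 Application to regression with reject option

Fix a rejection rate $\varepsilon\in(0,1)$. For a function $v$, let $A_v$ be the event that $v(X)$ lies below its $(1-\varepsilon)$-quantile, with ties broken at random so that $\mathbb P(A_v)=1-\varepsilon$. The optimal rule predicts on $A_{\sigma^2}$ [6]. We use population quantiles, which in practice are estimated from unlabeled data.

**Proposition 1.** *For every $v$ and $\varepsilon$,*
$$0\le\mathcal E:=\mathbb E[\sigma^2(X)\mathbf 1_{A_v}]-\mathbb E[\sigma^2(X)\mathbf 1_{A_{\sigma^2}}]\le2\,\mathcal S(v).$$
*If $\sigma^2(X)$ has a density bounded by $\bar p$, then $\mathbb P(A_v\triangle A_{\sigma^2})\le4(\bar p\,\mathcal S(v))^{2/3}$.*

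*Proof.* Let $c$ attain $\mathcal S(v)$, and let $\pi=\mathbb P(A_v\triangle A_{\sigma^2})$. Among events of probability $1-\varepsilon$, the event $A_v$ minimizes the integral of $v/c$. Hence
$$\mathcal E\le\mathbb E[(\sigma^2-v/c)(X)(\mathbf 1_{A_v}-\mathbf 1_{A_{\sigma^2}})]\le2\,\mathcal S(v)\sqrt\pi.$$
If $\theta$ is the quantile of $\sigma^2(X)$, then $\mathcal E=\mathbb E[|\sigma^2(X)-\theta|\mathbf 1_{A_v\triangle A_{\sigma^2}}]\ge0$. Under the density bound, this is at least $\int_0^\infty(\pi-2\bar pt)_+\,dt=\pi^2/(4\bar p)$. Comparing the two bounds gives the last claim. ∎

The rejection region therefore inherits the guarantees for the shape. The total error of the predictor still includes the error of $f$ on the accepted features.

## 5 Conclusion

Under an unknown non-Gaussian noise, the fourth-order effect of the mean can be confined to one multiplicative constant. That constant is unavoidable for estimating $\sigma^2$, and it plays no role in choosing where to reject. The argument needs the noise to be independent of $X$ and the variance to be bounded below. The dependence of our bounds on $\gamma$ is not explicit, and we have not studied the procedure numerically. The transition to the Gaussian rates as $\gamma\to0$ is left open.

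## References

[1] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[2] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207, 2017.

[3] S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 2005.

[6] C. Denis, M. Hebiri and A. Zaoui. Regression with reject option and application to kNN. NeurIPS, 2020.

[7] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

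[8] J. Fan and Q. Yao. Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 85, 1998.

[9] D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 51, 2023.

[10] P. Hall and R. J. Carroll. Variance function estimation in regression: the effect of estimating the mean. *J. R. Stat. Soc. B*, 51, 1989.

[11] J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.

[12] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

[13] H. Lan and V. Syrgkanis. Causal Q-aggregation for CATE model selection. arXiv:2310.16945, 2023.

[14] E. Lukacs. *Characteristic Functions*, 2nd edition. Griffin, 1970.

[15] L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. ICML, 2018.

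[16] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

[17] Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48, 2020.

[18] A. B. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36, 2008.

[21] A. Zaoui. Variance function estimation in regression model via aggregation procedures. arXiv:2110.02715, 2021.

# Appendix

The constant $C$ may change from line to line. It depends only on $B,\gamma,q$, and in Appendix D also on $\alpha,\beta,d$. We set
$$\mu=(f^*-f)/\sigma,\qquad A=\tfrac12\log(2B),\qquad c_0=e^{-A}\le\tfrac12 .$$
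Then $Y-f(X)=\sigma(X)(\mu(X)+\xi)$ and $|\mu|\le2B^{3/2}$. The elements of $\mathcal G^+$ take values in $[1/(2B),2B]$, so the first argument of $\Psi$ lies in $[-A,A]$.

## A Proof of Theorem 1

We analyze the selection step and the score step separately, and then chain them.

Let $|b|\le1/4$ and let $r\ge0$ be a function. We say that $\Psi$ is *$(b,r)$-valid* if
$$\mathbb E_\xi\,\Psi\big(a,e^{a+b}(\mu(x)+\xi)\big)\ge c_0a^2-r(x)|a|\qquad\text{for all }x\text{ and all }|a|\le A.\tag{4}$$

**Lemma 1.** *Let $\Psi$ be $\Psi_0$, or a fixed function of the form (3) with $\kappa\le C$. If $\Psi$ is $(b,r)$-valid, the output $v$ of the selection step satisfies*
$$\|v-e^{-2b}\sigma^2\|^2\le C\Big\{\inf_{g\in\mathcal G}\|g-\sigma^2\|^2+\|r\|^2+\zeta\Big\},$$
*where $\zeta\ge0$ and $\mathbb E\zeta\le C(D+\log K)/N$.*

*Proof.* Put $v^*=e^{-2b}\sigma^2$. Since $e^{-2b}\in[1/2,2]$, we can fix $g^\circ\in\mathcal G^+$ with
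$$\|g^\circ-v^*\|^2\le4\inf_{g\in\mathcal G}\|g-\sigma^2\|^2+1/N.$$
Write $T_g=T_{g,g^\circ}$. From the definition of $\Psi$,
$$|\Psi|\le|a|(\kappa+y^2),\qquad|y\,\partial_y\Psi|\le C|a|(1+y^2),\tag{5}$$
and $\Psi$ is $C(1+y^2)$-Lipschitz in $a$.

**Step 1. The mean of $T_g$.** Let $a=\frac14\log(g^\circ/g)$ and $\theta=\frac12\log(v^*/g^\circ)$, evaluated at $X$. The second argument of $\Psi$ in $T_g$ is $y=e^{a+b+\theta}(\mu+\xi)$.

By (5) and the fourth moment bound, $\mathbb E[\Psi^2\mid X]\le C_B\kappa^2a^2$, with $C_B$ depending only on $B$. Truncation changes $\Psi$ by at most $\Psi^2/S$. With $S_0=4C_B/c_0$, it therefore changes the conditional mean by at most $c_0a^2/4$. By (5) again, replacing $\theta$ by $0$ changes the conditional mean of $\Psi$ by at most $C|a||\theta|$. So (4) gives
$$\mathbb E[T_g\mid X]\ge\tfrac34c_0a^2-(r+C|\theta|)|a|\ge\tfrac12c_0a^2-C(r^2+\theta^2).$$
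Now $|a|$ is comparable to $|g-g^\circ|$, and $|\theta|\le C|g^\circ-v^*|$. Hence there is $c_2>0$, depending only on $B$, such that
$$PT_g\ge2c_2\|g-g^\circ\|^2-C\Gamma_0,\qquad PT_g^2\le C\|g-g^\circ\|^2,\tag{6}$$
where $\Gamma_0=\|r\|^2+\|g^\circ-v^*\|^2$.

**Step 2. The fluctuations.** For $l\le K$ and $\varrho>0$, let $Z_l(\varrho)$ be the supremum of $(P-P_I)T_g$ over $g^\circ$ and all $g\in\mathcal G^+\cap V_l$ with $\|g-g^\circ\|\le\varrho$.

As a function of $g(X_i)$, the quantity $T_g(X_i,Y_i)$ vanishes at $g^\circ(X_i)$ and is Lipschitz with constant $G_i=C(1+\xi_i^2)$. Let $\omega_i$ be independent random signs. Symmetrization and Lemma 4(a) give
$$\mathbb EZ_l(\varrho)\le2\,\mathbb E\sup_g\frac1{\bar N}\sum_{i\in I}\omega_iG_i\,(g-g^\circ)(X_i)\le C\varrho\sqrt{D/\bar N}.$$
For the last inequality, expand $g-g^\circ$ in an $L^2(P_X)$-orthonormal basis of a space of dimension at most $D+1$. Then apply Cauchy–Schwarz and $\mathbb E[G_i^2\mid X_i]\le C$.

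By Lemma 4(b) and (6), with probability at least $1-e^{-x}$,
$$Z_l(\varrho)\le\tfrac14c_2\varrho^2+C(D+x)/\bar N.$$
Apply this for every $l$ and every $\varrho_j^2=2^j/\bar N$, $j\ge0$, with $x+\log K+j+1$ in place of $x$. Note that $Cj/\bar N\le c_2\varrho_j^2/4+C'/\bar N$. For a given $g$, use the smallest $j$ with $\varrho_j\ge\|g-g^\circ\|$. A union bound shows that
$$\zeta':=\sup_{g\in\mathcal G^+}\big\{(P-P_I)T_g-c_2\|g-g^\circ\|^2\big\}\le\frac{C(D+\log K+x)}{\bar N}$$
with probability at least $1-e^{-x}$. Also $\zeta'\ge0$, because $T_{g^\circ}=0$. Thus $\mathbb E\zeta'\le C(D+\log K)/N$.

**Step 3. The min-max argument.** By (6), every $g$ satisfies
$$P_IT_{g,g^\circ}\ge c_2\|g-g^\circ\|^2-C\Gamma_0-\zeta'.$$
By antisymmetry, $\sup_gP_IT_{g^\circ,g}\le C\Gamma_0+\zeta'$. The definition of $v$ then gives $P_IT_{v,g^\circ}\le C\Gamma_0+\zeta'+1/N$. Hence $c_2\|v-g^\circ\|^2\le2C\Gamma_0+2\zeta'+1/N$. The triangle inequality concludes the proof, with $\zeta=\zeta'+1/N$. ∎

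Consider now the score step with a fixed $v\in\mathcal G^+$. Let $U=(Y-f(X))/\sqrt{v(X)}$, $G(t)=(P_I-P)e^{itU}$, and
$$W=\sup_{|t|\le1}\big(|G(t)|+|G'(t)|\big).$$
We have $W^2\le C\sum_{j=0}^2\int_{-1}^1|G^{(j)}|^2$ and $\mathbb E|G^{(j)}(t)|^2\le\mathbb EU^{2j}/\bar N$. Therefore
$$\mathbb EW^2\le C/N.\tag{7}$$

**Lemma 2.** *There is $\epsilon_0>0$, depending only on $B,\gamma,q$, with the following property. Let $b\in\mathbb R$ and $\eta=\|v-e^{-2b}\sigma^2\|+W$, and suppose that*
$$|b|+\eta+\|\mu\|\le\epsilon_0.\tag{8}$$
*Then the score step does not fail, $\kappa\le C$, and its output is $(b',r)$-valid for some $b'$ and $r$ with*
$$|b'-b|\le C(\eta+\|\mu\|),\qquad\|r\|^2\le C\big(\|\mu\|_q^q+\eta^2\|\mu\|^2\big).$$

*Proof.* We decrease $\epsilon_0$ a finite number of times below. The constants $C$ do not depend on it.

**Step 1. The empirical characteristic function.** Let $\bar U=e^b(\mu(X)+\xi)$ and $H(t)=\mathbb Ee^{it\mu(X)}$. By independence of $\xi$ and $X$, the characteristic function of $\bar U$ is
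$$L(t)=H(e^bt)\,\varphi(e^bt).$$
We have $|U-\bar U|\le C|v-e^{-2b}\sigma^2|(X)\,(1+|\xi|)$. For $|t|\le1$, we also have $|ye^{ity}-y'e^{ity'}|\le|y-y'|(1+|y'|)$. Comparing first $U$ with $\bar U$, and then $\bar U$ with $\xi$, we obtain on $[-1,1]$
$$|\hat L-L|+|\hat L'-L'|\le C\eta,\qquad|L-\varphi|+|L'-\varphi'|\le C(|b|+\|\mu\|).\tag{9}$$
On this interval $|\varphi(t)|\ge1-t^2/2\ge1/2$. For small $\epsilon_0$, it follows that $|L|,|\hat L|\ge1/4$ and $|\hat\Theta-t\varphi'/\varphi|\le C\epsilon_0$. By (2) and Lemma 3, $|\hat\ell(\hat\Theta)|\ge\lambda/2$. So the step does not fail, $\kappa\le C$, and $\tau\ge1/C$.

**Step 2. Sensitivity to the scale.** For $|z|\le\tau$ and $|a|\le3\tau$, define
$$u(z,a)=\mathbb E_\xi\,\phi\big(e^{a+b}(z+\xi)\big)=\operatorname{Re}\frac{\hat\ell\big(e^{ite^{a+b}z}\,\varphi(e^{a+b}t)/\hat L(t)\big)}{\hat\ell(\hat\Theta)} .$$
We may assume $|b|\le\tau$. Differentiating the first expression and using $|\phi'|,|\phi''|\le\kappa$ gives
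$$|\partial_a^2u|\le8\kappa,\qquad|\partial_a\partial_zu|\le8\kappa.\tag{10}$$
By the second expression and (9),
$$\partial_au(0,-b)=\operatorname{Re}\frac{\hat\ell(t\varphi'/\hat L)}{\hat\ell(t\hat L'/\hat L)}\ge1-C\epsilon_0.$$
Hence, on the whole domain of $u$,
$$\partial_au\ge1-C\epsilon_0-8\kappa\cdot5\tau\ge1/2.\tag{11}$$

**Step 3. Insensitivity to the mean.** In $u(z,0)$, replace $1/\hat L$ by $1/L$, keeping $\hat\ell$ and $\hat\ell(\hat\Theta)$ unchanged. The factor $\varphi$ cancels, and we get
$$u(z,0)=\operatorname{Re}\frac{\hat\ell(F_z)}{\hat\ell(\hat\Theta)}+R(z),\qquad F_z(t)=\frac{e^{ite^bz}}{H(e^bt)}.$$
By (9), $|R(z)|+|R'(z)|\le C\eta$.

Put $\nu=\|\mu\|_k$. We have $|H|\ge1-2\|\mu\|\ge1/2$ on $[-2,2]$, and $|H^{(j)}|\le\nu^j$ for $j\le k$. The chain rule gives $|(1/H)^{(j)}|\le C\nu^j$ on $[-2,2]$. Leibniz's rule then gives $|F_z^{(k)}|\le C(|z|+\nu)^k$ on $[-1,1]$. By (2),
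$$|u(0,0)|\le C(\nu^k+\eta),\qquad|u(z,0)-u(0,0)|\le C(|z|^k+\nu^k+\eta|z|).\tag{12}$$

**Step 4. Moving the constant bias into the scale.** Since $\mu$ is bounded, $\nu^k\le C\|\mu\|$. By (11) and (12), for small $\epsilon_0$ there is $a_0$ with
$$u(0,a_0)=0,\qquad|a_0|\le C(\nu^k+\eta)\le\tau.$$
Set $b'=b+a_0$. We may assume $|b'|\le\tau/4$. By (10),
$$|u(z,a_0)-u(0,a_0)-u(z,0)+u(0,0)|\le8\kappa|z||a_0|.$$
Together with (12), this yields
$$|u(z,a_0)|\le\bar r(z):=C(|z|^k+\nu^k+\eta|z|).\tag{13}$$

**Step 5. Validity.** First let $|z|\le\tau$. For $|a|\le2\tau$, (11) and (13) give
$$a\,\mathbb E_\xi\,\phi\big(e^{a+b'}(z+\xi)\big)=a\,u(z,a+a_0)\ge a^2/2-\bar r(z)|a|.$$
For $\tau\le|a|\le A$, we have $\mathbb E_\xi[e^{2a+2b'}(z+\xi)^2-1]=e^{2a+\vartheta}-1$, where $|\vartheta|\le2|b'|+z^2\le\tau$. So $2a+\vartheta$ has the sign of $a$ and modulus at least $|a|$. Consequently
$$a(e^{2a+\vartheta}-1)\ge|a|(1-e^{-|a|})\ge c_0a^2.$$
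The weight $w(a)$ vanishes for $|a|\ge2\tau$, and $1-w(a)$ vanishes for $|a|\le\tau$. So (4) holds with $b'$ and $r(x)=\bar r(\mu(x))$ whenever $|\mu(x)|\le\tau$.

If $|\mu(x)|>\tau$, the left side of (4) is at least $-C|a|$ by (5). Then (4) also holds, after enlarging the constant in $\bar r$. Finally, $\nu^{2k}\le\|\mu\|_q^q$, which gives the bound on $\|r\|^2$. ∎

*Proof of Theorem 1.* Let $\Gamma=\inf_{\mathcal G}\|g-\sigma^2\|^2+\|f-f^*\|_q^q$. Then
$$\|\mu\|^{2k}\le\|\mu\|_q^q\le B^k\Gamma.\tag{14}$$

**Step 1. The first round.** We have $a\{e^{2a}(1+z^2)-1\}\ge c_0a^2-e^{2A}z^2|a|$ for $|a|\le A$. So $\Psi_0$ is $(0,e^{2A}\mu^2)$-valid. Put $b_0=0$, and write $\Delta_j=\|v_j-e^{-2b_j}\sigma^2\|$ once $b_j$ is defined. Since $\mu$ is bounded, Lemma 1 gives
$$\Delta_0^2\le C(\Gamma+\|\mu\|^2+\zeta_0).$$

**Step 2. The later rounds.** Let $W_j$ be the variable $W$ of round $j$. Call round $0$ *regular*. Call round $j\ge1$ regular if round $j-1$ is regular and (8) holds with $v=v_{j-1}$ and $b=b_{j-1}$. In that case, let $b_j$ be the number $b'$ of Lemma 2.

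The regularity of round $j$, as well as $b_j$, $r$ and $\Psi$, is determined by the blocks that precede its selection step. We can therefore apply Lemma 1 conditionally on those blocks. On a regular round,
$$\Delta_j^2\le C\big\{\Gamma+\|\mu\|^2(\Delta_{j-1}^2+W_j^2)+\zeta_j\big\},\qquad|b_j-b_{j-1}|\le C(\Delta_{j-1}+W_j+\|\mu\|).$$
Set $\zeta_j=0$ on the other rounds, and let $Z=\sum_j\zeta_j+\sum_jW_j^2$. By Lemma 1 and (7), $\mathbb EZ\le C(D+\log K)/N$.

By induction over the $k$ rounds, every regular round satisfies
$$\Delta_j^2\le C(\|\mu\|^{2j+2}+\Gamma+Z),\qquad b_j^2\le C(\|\mu\|^2+\Gamma+Z).$$
By these bounds and (14), there is a constant $\epsilon_1>0$ such that all rounds are regular when $\Gamma+Z\le\epsilon_1$. In that case, (14) gives
$$\mathcal S(\hat v)^2\le\Delta_{k-1}^2\le C(\Gamma+Z).$$
When $\Gamma+Z>\epsilon_1$, the bound $\mathcal S(\hat v)^2\le C(\Gamma+Z)$ holds because $\mathcal S(\hat v)\le2B$. Taking expectations proves the first claim.

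**Step 3. The scale.** Let $c$ attain $\mathcal S(\hat v)$. Given $\hat v$, the variable $\hat s$ has variance at most $C/N$. Its mean $P[\{\sigma^2+(f-f^*)^2\}/\hat v]$ differs from $1/c$ by at most $C\{\mathcal S(\hat v)+\|f-f^*\|^2\}$. The second claim follows from
$$\|\hat s\hat v-\sigma^2\|\le2\,\mathcal S(\hat v)+2B|\hat s-1/c|.\qquad∎\tag{15}$$

## B Proof of Corollary 1

**Step 1. Selecting the mean.** Define
$$T_{s,s'}=\Big[(f_{s'}-f_s)^{q-1}(X)\Big(Y-\frac{f_s+f_{s'}}2(X)\Big)\Big]_{S},$$
where $S$ is a large constant depending only on $B$ and $q$. These statistics are antisymmetric because $q$ is even. Let $f$ be the candidate whose index minimizes $s\mapsto\max_{s'}P_IT_{s,s'}$, where $I$ is the first half of the sample.

Let $s^\circ$ minimize $\|f_s-f^*\|_q$, and put $h_s=f_{s^\circ}-f_s$. Before truncation, $T_{s,s^\circ}$ has conditional mean $h_s^q/2+h_s^{q-1}(f^*-f_{s^\circ})$. Its conditional second moment is at most $Ch_s^q$. For large $S$, Young's inequality gives
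$$PT_{s,s^\circ}\ge\tfrac14\|h_s\|_q^q-C\|f_{s^\circ}-f^*\|_q^q.$$
By Bernstein's inequality and a union bound, the nonnegative variable $\max_s\{(P-P_I)T_{s,s^\circ}-\frac18\|h_s\|_q^q\}$ has expectation at most $C\log(M_1)/N$. The argument of Step 3 in Lemma 1 now gives
$$\mathbb E\|f-f^*\|_q^q\le C\Big\{\min_s\|f_s-f^*\|_q^q+\frac{\log M_1}N\Big\}.$$

**Step 2. The variance candidates.** Apply Theorem 1 conditionally on $f$. For `MS`, take $D=1$ and $K=M_2$. For `C` with $M_2\le\sqrt N$, take $D=M_2$ and $K=1$.

For `C` with $M_2>\sqrt N$, we use Maurey's argument, as in [18]. Let $x=\log(eM_2/\sqrt N)$. We may assume $x\le N$, since otherwise the bound is trivial. For $g$ in the convex hull, let $\bar g$ be the average of $p$ independent draws from its weights. Then $\mathbb E\|\bar g-\sigma^2\|^2\le\|g-\sigma^2\|^2+B^2/p$. Moreover $D=1$ and $\log K\le p\log(2eM_2/p)\le3px$. Both $1/p$ and $px/N$ are at most $2\sqrt{x/N}$. ∎

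## C Proof of Theorem 2

**Step 1. Two close noise laws.** A random sign has fourth moment $1$, and its Kolmogorov distance to $\mathcal N(0,1)$ exceeds $0.34$. That distance is continuous under weak convergence, because the Gaussian distribution function is Lipschitz. Let $\omega,\omega'$ be random signs and let $Z\sim\mathcal N(0,1)$, all independent. There are absolute constants $s_0,\delta_0\in(0,1)$ such that
$$\xi_0=\sqrt{1-s_0^2}\,\omega+s_0Z\qquad\text{and}\qquad\xi_\delta=\frac{\xi_0+\delta\omega'}{\sqrt{1+\delta^2}}$$
satisfy Assumption 2 for all $\delta\le\delta_0$.

Suppose that $X$ falls in one of $J$ cells of equal probability. Consider two laws of the sample:

- Under $\mathbb P_0$, we have $f^*=0$, $\sigma^2=1+\delta^2$, and the noise is $\xi_\delta$.
- Under $\mathbb P_1$, we have $\sigma^2=1$, the noise is $\xi_0$, and $f^*=\delta\omega_j$ on cell $j$, with independent random signs $\omega_j$.

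Let $p_\pm$ be the densities of $\xi_0\pm\delta$, and let $\chi=(p_+-p_-)/(p_++p_-)$. Given the signs, the likelihood ratio of an observation in cell $j$ is $1+\omega_j\chi(Y)$. Under $\mathbb P_0$, the variable $\chi(Y)$ is centered and independent of $X$. Its variance $\rho\le1$ satisfies
$$\rho\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+,p_-)\le2\delta^2/s_0^2,$$
where the last bound follows by conditioning on $\omega$. With an independent copy $(\omega'_j)$ of the signs,
$$\int\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2d\mathbb P_0=\mathbb E\Big(1+\frac\rho J\sum_j\omega_j\omega_j'\Big)^N\le\exp\Big(\frac{N^2\rho^2}{2J}\Big).\tag{16}$$

**Step 2. Proof of (a).** Take $\mathcal G=\{1,1+\delta^2\}$ and $J=N^2$ equal intervals. By (16), the total variation distance is at most $1/2$. Lemma 5 gives the bound $\delta^4/8$.

**Step 3. Proof of (b).** We hide a Gaussian component of the noise in the mean, in the spirit of [17, 20]. Let $h=\delta^2/(2\log(8N))$ and $\mathcal G=\{1,\ 1+h\mathbf 1_{[0,1/2]}\}$.

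Under the first law, $f^*=0$ and $\sigma^2=1+h\mathbf 1_{[0,1/2]}$. Under the second, $\sigma^2=1$ and $f^*=0$ on $(1/2,1]$. On each of $4N^2$ equal subintervals of $[0,1/2]$, the value of $f^*$ is then an independent $\mathcal N(0,h)$ variable truncated to $[-\delta,\delta]$.

The two samples can be coupled to agree unless two observations share a subinterval or an observed value of $f^*$ is truncated. Their total variation distance is thus at most $1/4+2Ne^{-\delta^2/(2h)}=1/2$. For every $v$, the two shape errors sum to at least
$$\min_{c,c'\in[1/2,2]}\|c-c'(1+h\mathbf 1_{[0,1/2]})\|\ge h/4.$$
Lemma 5 concludes the proof. ∎

## D Proof of Theorem 3

For the upper bounds we may assume that $N$ is large. Split the sample into three parts of size $n=\lfloor N/3\rfloor$.

**Step 1. Upper bound for the shape.** Partition $[0,1]^d$ into $J_1\asymp N^{d/(2\beta+d)}$ equal cubes. Let $f$ be the regressogram of the first part, truncated to $[-B,B]$ and equal to zero on empty cubes. Let $\bar f$ be the $P_X$-average of $f^*$ on each cube. Then $|\bar f-f^*|\le CJ_1^{-\alpha/d}$ almost surely.

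If cube $j$ has probability $p_j$ and contains $n_j$ points, then $\mathbb E[(1+n_j)^{-1}]\le1/(np_j)$. Hence
$$\mathbb E\|f-\bar f\|_q^q\le C\,\mathbb E\|f-\bar f\|^2\le C\sum_jp_j\,\mathbb E\frac1{1+n_j}\le CJ_1/N.$$
Choose an even $q\ge\max(4,2\beta/\alpha)$. Then $\mathbb E\|f-f^*\|_q^q\le CN^{-2\beta/(2\beta+d)}$.

Let $\mathcal G$ consist of the piecewise polynomials of degree less than $\beta$ on this partition, with values in $[1/(2B),2B]$. Then $K=1$ and $D\le CJ_1$. Taylor approximation gives $\inf_{\mathcal G}\|g-\sigma^2\|^2\le CJ_1^{-2\beta/d}$. Theorem 1, applied to the second part with $2B$ in place of $B$, gives
$$\mathbb E\,\mathcal S(\hat v)^2\le CN^{-2\beta/(2\beta+d)}.$$

**Step 2. Upper bound for the scale.** Partition $[0,1]^d$ into $J\asymp\max\{N,N^{2d/(4\alpha+d)}\}$ equal cubes, with $J\ge n$. In each cube, group the observations of the third part into as many disjoint pairs as possible, in the order of their indices. Let $\Pi$ be the number of pairs, and set
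$$\tilde s=\frac{\sum_{\text{pairs }(i,j)}(Y_i-Y_j)^2}{\sum_{\text{pairs }(i,j)}\{\hat v(X_i)+\hat v(X_j)\}}.$$
We project $\tilde s$ on $[1/2,2]$, and set $\tilde s=1$ if $\Pi=0$.

Condition on $\hat v$, and let $c$ attain $\mathcal S(\hat v)$. Given the design, the terms $(Y_i-Y_j)^2$ are independent and have bounded variance. Their means are $\sigma^2(X_i)+\sigma^2(X_j)+O(J^{-2\alpha/d})$. So, when $\Pi\ge1$,
$$\mathbb E[(\tilde s-1/c)^2\mid\text{design}]\le C\Big\{\frac1\Pi+J^{-4\alpha/d}+\frac1\Pi\sum_{i\text{ paired}}(\hat v-c\sigma^2)^2(X_i)\Big\}.\tag{17}$$
Given $X_i$, observation $i$ is paired with probability at most $nB/J$. The sum in (17) therefore has expectation at most $Bn^2\mathcal S(\hat v)^2/J$.

We next bound $\Pi$ from below. A cube of probability $p_j$ contains $\lfloor2Jp_j\rfloor$ disjoint sets of probability $1/(2J)$. This gives at least $J$ sets in all. Let $\Pi'\le\Pi$ count those that contain at least two observations. Then
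$$\mathbb E\Pi'\ge J\binom n2\frac1{4J^2}\Big(1-\frac1{2J}\Big)^{n-2}\ge\frac{n^2}{32J}.$$
Increasing functions of distinct multinomial counts are negatively correlated [12], so $\operatorname{Var}\Pi'\le\mathbb E\Pi'$. By Chebyshev's inequality, $\Pi\ge n^2/(64J)$ outside an event of probability at most $128J/n^2$.

Since $\tilde s$ is bounded, (17) and (15), with $\tilde s$ in place of $\hat s$, give
$$\mathbb E\|\tilde s\hat v-\sigma^2\|^2\le C\big\{\mathbb E\,\mathcal S(\hat v)^2+J/N^2+J^{-4\alpha/d}\big\}.$$
This is the announced upper bound.

**Step 3. The lower bound $N^{-2\beta/(2\beta+d)}$.** Take a uniform design, $f^*=0$, and the noise $\xi_0$ of Appendix C. Let $\chi_j$ be the rescaling to the $j$-th of the $J_1$ cubes of a fixed nonzero smooth function with compact support in $(0,1)^d$ and zero integral. For $\omega\in\{0,1\}^{J_1}$ and a small constant $c_3$, let
$$\sigma^2_\omega=1+c_3J_1^{-\beta/d}\sum_j\omega_j\chi_j .$$
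These models belong to $\mathcal P$.

Conditioning on the sign in $\xi_0$ shows that $\mathrm{KL}(s\xi_0,s'\xi_0)\le C(s-s')^2$ for $s,s'\in[1/2,2]$. Samples from neighboring vertices $\omega$ therefore have Kullback divergence at most $Cc_3^2NJ_1^{-2\beta/d-1}\le1$. The corresponding variance functions differ on a single cube, at squared distance of order $J_1^{-2\beta/d-1}$. Assouad's lemma [19, Theorem 2.12] gives a lower bound of order $J_1^{-2\beta/d}$ for estimating $\sigma^2$.

This bound transfers to the shape. Given $\tilde v$, let $\tilde c$ be the projection of $\int\tilde v$ on $[1/2,2]$, and let $c$ attain $\mathcal S(\tilde v)$. Since $\int\sigma_\omega^2=1$, we have $|\tilde c-c|\le\mathcal S(\tilde v)$. Hence $\|\tilde v/\tilde c-\sigma_\omega^2\|\le C\mathcal S(\tilde v)$.

**Step 4. The lower bound $N^{-8\alpha/(4\alpha+d)}$.** Take $J\asymp N^{2d/(4\alpha+d)}$ equal cubes. Following the plateau construction of [17], let $X$ be uniform on the union of the concentric cubes of half the volume. Its density is at most $2\le B$.

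Let $\psi_j$ take values in $[0,1]$, equal $1$ on the $j$-th inner cube, vanish outside the $j$-th cube, and be $CJ^{1/d}$-Lipschitz. Put $\delta=c_4J^{-\alpha/d}$. For small $c_4$, every function $\delta\sum_j\omega_j\psi_j$ with signs $\omega_j$ lies in the $\alpha$-Hölder ball.

The laws $\mathbb P_0$ and $\mathbb P_1$ of Appendix C are then mixtures of sample laws from $\mathcal P$. Moreover $N^2\rho^2/J\le Cc_4^4$. For small $c_4$, (16) and Lemma 5 give the lower bound $\delta^4/8\asymp N^{-8\alpha/(4\alpha+d)}$. ∎

## E Technical lemmas

**Lemma 3.** *There is $\lambda=\lambda(B,\gamma,k)>0$ such that $\max_{\ell\in\mathcal L}|\ell(t\varphi'/\varphi)|\ge\lambda$ for every noise law satisfying Assumption 2.*

*Proof.* Otherwise the maximum tends to zero along a sequence of such laws. By the fourth moment bound, a subsequence converges weakly to a law with mean zero and variance one. The characteristic functions and their first derivatives converge pointwise, and the former have modulus at least $1/2$ on $[-1,1]$.

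For the limit law, all $k$-th differences of the continuous function $t\varphi'/\varphi$ vanish on $[-1,1]$. This function is therefore a polynomial, as one sees by mollification. It vanishes at $0$, so $\varphi=e^Q$ on $[-1,1]$ for some polynomial $Q$.

We now use two classical facts [14, Sections 7.1 and 7.3]. A characteristic function that agrees with an entire function near the origin agrees with it on $\mathbb R$. By Marcinkiewicz's theorem, $e^Q$ is a characteristic function only if $\deg Q\le2$. The limit law is thus $\mathcal N(0,1)$. Weak convergence to a continuous law implies convergence in Kolmogorov distance, which contradicts Assumption 2. ∎

**Lemma 4** ([4, Theorems 11.6 and 12.5]).

*(a) Let the functions $h_i$ be $1$-Lipschitz and vanish at zero, let $E\subset\mathbb R^n$ be bounded, and let $\omega_i$ be independent random signs. Then*
$$\mathbb E\sup_{x\in E}\sum_i\omega_ih_i(x_i)\le\mathbb E\sup_{x\in E}\sum_i\omega_ix_i.$$

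*(b) Let $\mathcal T$ be a countable class containing $0$, with $|T|\le S$ and $PT^2\le V$ for all $T\in\mathcal T$. Let $Z=\sup_{T\in\mathcal T}(P-P_I)T$, where $|I|=n$. With probability at least $1-e^{-x}$,*
$$Z\le2\,\mathbb EZ+C'\sqrt{Vx/n}+C'Sx/n,$$
*where $C'$ is an absolute constant.*

**Lemma 5** (Le Cam). *Let $\mathbb P_0,\mathbb P_1$ be at total variation distance at most $1/2$. Let $l_0,l_1\ge0$ be functions of the sample with $l_0+l_1\ge h$. Then $\max_i\mathbb E_il_i^2\ge h^2/8$.*

*Proof.* Integrate the inequality $l_0^2+l_1^2\ge h^2/2$ against $\min(\mathbb P_0,\mathbb P_1)$, whose mass is at least $1/2$. ∎
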